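\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm,fullpage}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title{The Approximation Threshold of Maximum Coverage\\ under Coherence $c/k$, Assuming ETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\c{C}ivril's reduction for sparse approximation under coherence $k^{-1+\epsilon}$ is a covering reduction: its atoms are normalized indicator vectors of sets, and its analysis counts the coordinates that $k$ atoms can cover. Assuming the Exponential Time Hypothesis (ETH), we determine how far such a covering gap can be pushed. For every constant $0<c\le 1$, the polynomial time approximation threshold of Maximum $k$-Coverage under coherence $c/k$ is exactly $(1-e^{-c})/c$. In particular, Feige's threshold $1-1/e$ persists down to coherence $1/k$, and fails at every smaller constant multiple of it. The algorithm is unconditional, and the lower bound holds even for pairwise independent sets. Under ETH we also rule out every constant factor for sparse approximation in the $p$-norm, $1\le p<2$, under coherence $1/k$. The reduction uses no PCP. It rests on a new gap problem about subspaces contained in a given subset of $\F_q^m$.
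\end{abstract}

\section{Introduction}
Let $S_1,\dots,S_N$ be nonempty subsets of a universe $\Omega$ of $M$ points, and let $k\le N$. The problem \textsc{Max-Coverage} asks for $k$ of the sets whose union is as large as possible. The indicator vectors of the sets, scaled to unit Euclidean length, form the columns of a matrix $\Phi\in\mathbb{R}^{M\times N}$. Its \emph{coherence} is
$$
\mu=\max_{i\ne j}|\langle\Phi_i,\Phi_j\rangle|
=\max_{i\ne j}\frac{|S_i\cap S_j|}{\sqrt{|S_i|\,|S_j|}}.
$$
Covering is closely tied to the \emph{sparse approximation} problem, which asks for a vector $x$ with at most $k$ nonzero entries minimizing $\|y-\Phi x\|$. When $y$ is the all-ones vector, every point missed by the selected sets contributes to the error.

\begin{defn}
An algorithm is an $\alpha$-approximation algorithm for \textsc{Max-Coverage} under coherence $h(k)$ if, whenever $\mu\le h(k)$, it selects $k$ sets that cover at least $\alpha$ times the optimal number of points.
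\end{defn}

With no condition on the coherence, the answer is classical.

\begin{thm}[\cite{NWF,Feige}]\label{feige}
The greedy algorithm approximates \textsc{Max-Coverage} within $1-1/e$. For every $\epsilon>0$, approximation within $1-1/e+\epsilon$ is \textsf{NP}-hard.
\end{thm}

For sparse approximation, the standard guarantees for greedy algorithms require $\mu=O(1/k)$; see for example \cite{Tropp}. \c{C}ivril \cite{Civril} used the analogy with covering to argue that this requirement is close to necessary. His main theorem states that no constant factor approximation is possible under coherence $k^{-1+\epsilon}$ unless Unique Games is in \textsf{P}. His reduction produces a set system, and its analysis compares instances where $k$ sets cover nearly everything with instances where they cover at most about $3/4$ of the points.

This raises two questions. How small can the coherence be before the covering gap disappears? What is the largest gap at a given coherence? The critical scale is $\mu=c/k$ with $c$ constant. At this scale, inclusion--exclusion shows that the $k$ largest sets give a $(1-c/2)$-approximation, so no constant gap exists under coherence $o(1/k)$. We know of no earlier constant gap for \textsc{Max-Coverage} under coherence $O(1/k)$.

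Other restrictions on covering problems have been studied. Kumar, Arya and Ramesh \cite{KAR} prove hardness of Set Cover when any two sets share at most one point, a condition that does not bound $k\mu$. There are also results for bounded VC dimension \cite{BKL} and for $k$ proportional to $N$ \cite{FSS}. The function $(1-e^{-c})/c$ that appears below is familiar as the greedy ratio for submodular functions of curvature $c$ \cite{CC}. That result does not apply here, since an incoherent system can have curvature $1$. Indeed, we will see that the greedy algorithm can fall short of this ratio under coherence $c/k$.

\subsection{Main Results}
Our lower bounds assume the Exponential Time Hypothesis (ETH) \cite{IP}: for some $\gamma>0$, no algorithm decides 3-SAT on $n$ variables in time $O(2^{\gamma n})$. All algorithms are deterministic. Put
$$
\alpha(c)=\frac{1-e^{-c}}{c}.
$$

\begin{thm}\label{main}
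Fix $0<c\le1$ and $\epsilon>0$, and consider \textsc{Max-Coverage} under coherence $c/k$.
\begin{enumerate}
\item[(a)] It has a polynomial time $(\alpha(c)-\epsilon)$-approximation algorithm.
\item[(b)] Assuming ETH, it has no polynomial time $(\alpha(c)+\epsilon)$-approximation algorithm.
\end{enumerate}
\end{thm}

For $c\ge1$, the threshold under ETH is therefore $\alpha(1)=1-1/e$, and the greedy algorithm attains it.

Part (b) comes from a gap theorem with perfect completeness. Call a set system \emph{pairwise independent of density $1/\ell$} if $|S_i|=M/\ell$ and $|S_i\cap S_j|=M/\ell^2$ for all $i\ne j$. In such a system, any two distinct columns of $\Phi$ have inner product exactly $1/\ell$.

\begin{thm}\label{gap}
Assume ETH and fix $\epsilon>0$. Given an integer $\ell$ and a pairwise independent system of density $1/\ell$, no algorithm running in time $(MN)^{o(\log\log MN)}$ distinguishes the following cases:
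\begin{itemize}
\item YES. At most $(1+\epsilon)\ell$ of the sets suffice to cover $\Omega$.
\item NO. For every $j$, any $j$ of the sets cover at most $(1-e^{-j/\ell}+\epsilon)M$ points.
\end{itemize}
This holds even if $N\ge\ell$, $M\ge\ell^3$, and $\ell$ exceeds any prescribed constant.
\end{thm}

Thus it is hard to tell whether pairwise independent sets contain an almost perfect tiling, or cover essentially no better than fully independent sets.

\begin{cor}\label{cor}
Assume ETH and fix $C\ge1$.
\begin{enumerate}
\item[(a)] For every $\epsilon>0$, Set Cover has no polynomial time $C$-approximation algorithm on systems of equal-sized sets with $\mu\le(1+\epsilon)/k$, where $k$ is the size of a minimum cover.
\item[(b)] For every $1\le p<2$, no polynomial time algorithm, given $k$, $y$ and a dictionary $\Phi$ of coherence at most $1/k$, always finds $x$ with
$$
\|x\|_0\le Ck\qquad\text{and}\qquad
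\|y-\Phi x\|_p\le C\min_{\|x^*\|_0\le k}\|y-\Phi x^*\|_p .
$$
This holds even if $y$ is the all-ones vector and the columns of $\Phi$ are normalized indicator vectors spanning $\mathbb{R}^M$.
\end{enumerate}
\end{cor}

The coherence in (a) is sharp. If the sets have equal size and $\mu<1/k$, then $k$ sets cannot cover any further set, so the minimum cover is the whole system. Part (b) is the $p$-norm analogue of \c{C}ivril's theorem, with $k^{-1+\epsilon}$ lowered to $1/k$ and with $Ck$ atoms allowed. We make no claim for $p=2$, where any $k$ of our pairwise independent sets give the same least squares error.

\section{Motivation: A Pairwise Independent Vector System}\label{sec:system}
The construction of \cite{Civril} has one block of coordinates for each edge of a Label Cover instance, and it takes $\ell$ layers of vertices. Two labels of one vertex give columns with inner product $1/\ell$, while $k$ is of order $\ell$ times the number of vertices. Hence $k\mu$ grows with the instance. To keep $k\mu$ bounded, we use a single large block. The instance will only decide which of its vectors are available.

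Let $q$ be a prime, and let $t\ge3$ and $2\le W\le m$ be integers. Put $\ell=q^{W-1}$. Identify $\F_q^m$ with the field $\F_{q^m}$, and fix an $\F_q$-linear surjection $\mathrm{pr}\colon\F_{q^m}\to\F_q^{W-1}$. The universe is $\Omega=(\F_{q^m})^t$, so $M=q^{mt}\ge\ell^3$. For $u=(u_0,\dots,u_{t-1})\in\Omega$ and $z\in\F_q^m$, define
$$
\psi_u(z)=\mathrm{pr}\Big(\sum_{i=0}^{t-1}u_i z^{q^i}\Big),
\qquad S_z=\{u\in\Omega:\psi_u(z)=0\}.
$$
Each $\psi_u$ is $\F_q$-linear. The two facts below are standard; they underlie Gabidulin codes \cite{Gabidulin} and the blocking sets of Bose and Burton \cite{BB}.

\begin{lem}\label{system}
\begin{enumerate}
\item[(a)] If $R\subseteq\F_q^m$ has rank $r\le t$, then $|\bigcap_{z\in R}S_z|=M\ell^{-r}$.
\item[(b)] If $V$ is a linear subspace of dimension $W$, then the sets $S_z$, with one nonzero $z$ taken from each one-dimensional subspace of $V$, cover $\Omega$.
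\end{enumerate}
\end{lem}

\begin{proof}
For (a), linearity lets us replace $R$ by a basis $z_1,\dots,z_r$ of its span. The Moore matrix $(z_j^{q^i})_{0\le i<r,\,1\le j\le r}$ is nonsingular \cite[Chapter 3]{LN}. So for uniform $u$, the values $\psi_u(z_1),\dots,\psi_u(z_r)$ are independent and uniform. For (b), each $\psi_u$ maps $V$ into a space of dimension $W-1$, and hence vanishes on a one-dimensional subspace of $V$.
\end{proof}

Pairwise non-proportional nonzero vectors thus give a pairwise independent system, and a subspace gives a cover by at most $\frac{q}{q-1}\ell$ sets. We will show that additive structure is necessary for covering noticeably better than independent sets do. This leads to the following problem.

\begin{thm}\label{subspace}
Assume ETH. Fix a prime $q\ge7$ and $0<\delta<1$. Given an explicitly listed set $J\subseteq\F_q^m$ and an integer $W$ with $m/3\le W\le m$, no algorithm running in time $2^{o(m\log m)}$ distinguishes the following cases:
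\begin{itemize}
\item YES. $J$ contains a linear subspace of dimension $W$.
\item NO. Every affine subspace of dimension $W$ contains at most $\delta q^W$ points of $J$.
\end{itemize}
\end{thm}

We prove Theorem~\ref{subspace} in Section~\ref{sec:hom}, and derive the other lower bounds from it in Section~\ref{sec:cover}.

\section{Reduction from Graph Homomorphism}\label{sec:hom}
The idea is to encode a permutation of $[n]$, which carries about $n\log n$ bits, as a subspace of a space with only $2^{O(n)}$ points. We start from the following case of a theorem of Cygan et al.

\begin{thm}[{\cite[Theorem 1]{Cygan}}]\label{hom}
Assuming ETH, no algorithm decides in time $2^{o(n\log n)}$ whether an $n$-vertex graph $G$ has a homomorphism to a given graph $H$ with at most $\max\{3,n^{1/3}\}$ vertices.
\end{thm}

Let $V(G)=[n]$. For a map $f\colon[n]\to V(H)$, define the integer quadratic form
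$$
Q_f(X)=\sum_{ij\in E(G)}X_{f(i)}X_{f(j)}.
$$
The map $f$ is a homomorphism exactly when every monomial of $Q_f$ corresponds to an edge of $H$. We guess the fiber sizes of $f$, as in the reduction to Subgraph Isomorphism in \cite{Cygan}, and we also guess $Q_f$. Precisely, order $V(H)$ and enumerate all pairs $(\rho,Q)$ such that
\begin{itemize}
\item $\rho\colon[n]\to V(H)$ is nondecreasing, and
\item $Q$ is a quadratic form with coefficients in $\{0,\dots,n^2\}$, supported on the edges of $H$ within the image of $\rho$.
\end{itemize}
There are $2^{O(n^{2/3}\log n)}$ pairs. Call a pair \emph{realizable} if $Q=Q_{\rho\circ\pi}$ for some permutation $\pi$ of $[n]$. A homomorphism exists if and only if some pair is realizable. We fix a pair, rename the image of $\rho$ as $[h]$, and construct an instance $(J,W)$ from it.

Let $Z=\F_q^n\times\F_q^n$. This is an algebra under coordinatewise multiplication, with unit $\one$. Define
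$$
\theta(v,a)=\sum_{i}v_i-\sum_i a_i .
$$
Orthogonality in $Z$ refers to the nondegenerate bilinear form $\theta(zz')$. For a permutation $\pi$, put
$$
Z_\pi=\{(v,v\circ\pi):v\in\F_q^n\},
\qquad\text{and let}\qquad
Y=\{(\xi\circ\rho,a):\xi\in\F_q^h,\ a\in\F_q^n\}.
$$
The space $Z_\pi$ is an $n$-dimensional subalgebra on which $\theta$ vanishes, so $Z_\pi^\perp=Z_\pi$. The space $Y\cap Z_\pi$ consists of the vectors $(\xi\circ\rho,\xi\circ\rho\circ\pi)$ and has dimension $h$.

Choose a positive integer $b$ with $2^{1-b}\le\delta$, and set
$$
g=16b^2,\qquad T=220b^3,\qquad W=gh+Tn.
$$
The ambient space is $Y^g\times Z^T$. Its dimension is $m=g(h+n)+2Tn$, so $m=\Theta(n)$ and $m/3\le W\le m$. Write its elements as $z=(z_1,\dots,z_{g+T})$. We call the first $g$ indices \emph{probes} and the others \emph{core indices}. For a vector $a$ over $\F_q$, let $\hat a$ be its lift to the integers $\{0,\dots,q-1\}$. The set $J$ consists of all $z$ that pass two tests:
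\begin{enumerate}
\item[(i)] $\theta\big(\prod_{r\in R}z_r\big)=0$ for every set $R$ of one, two or three indices.
\item[(ii)] For every probe $r$, writing $z_r=(\xi\circ\rho,a)$, we have $\sum_{ij\in E(G)}\hat a_i\hat a_j=Q(\hat\xi)$ over the integers.
\end{enumerate}
It can be listed in time $2^{O(n)}$. Test (i) will force a subspace to encode a permutation. Test (ii) is then a polynomial identity test for $Q=Q_{\rho\circ\pi}$.

To analyze test (i), we use Kneser's theorem for codes, due to Mirandola and Z\'emor. For subspaces $A,A'$ of $Z$, let $AA'$ be the span of all products of a vector of $A$ with a vector of $A'$. Let $\mathrm{St}(A)=\{z\in Z:zA\subseteq A\}$.

\begin{thm}[{\cite[Lemma 2.7 and Theorem 3.3]{MZ}}]\label{kneser}
For every subspace $A$, the space $\mathrm{St}(A)$ is spanned by the indicator vectors of the parts of a partition of the coordinates. For nonzero subspaces $A,A'$,
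$$
\dim AA'\ge\dim A+\dim A'-\dim\mathrm{St}(AA').
$$
\end{thm}

Call an indexed family of subspaces $U_r\subseteq Z$ \emph{null} if $\theta(\prod_{r\in R}x_r)=0$ whenever $1\le|R|\le3$ and $x_r\in U_r$ for $r\in R$. A \emph{matching space} is the span of the indicator vectors of disjoint pairs of coordinates, where each pair has one coordinate in each half of $Z$. Every matching space lies in some $Z_\pi$, and equals it if its dimension is $n$.

\begin{lem}\label{rigid}
Let $U_1,U_2,U_3$ be a null family of subspaces, each of dimension at least $n-\Delta$. Then $(U_1+\langle\one\rangle)(U_2+\langle\one\rangle)$ contains a matching space of dimension at least $n-9\Delta$.
\end{lem}

\begin{proof}
Call this product $A$. Since the family is null and $\theta(\one)=0$, the space $A$ is orthogonal to $U_3$ and to $\one$. In particular $\dim A\le n+\Delta$. By Theorem~\ref{kneser}, the partition associated with $\mathrm{St}(A)$ has at least $2(n-\Delta)-(n+\Delta)=n-3\Delta$ parts.

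Since $\one\in A$, we have $\mathrm{St}(A)\subseteq A$. So $\theta$ vanishes on the indicator vector of each part. Hence no part is a singleton, and, as $q$ is odd, a part of size two has one coordinate in each half. If there are $\nu$ parts of size two, counting coordinates gives $2n\ge3(n-3\Delta)-\nu$. Thus $\nu\ge n-9\Delta$.
\end{proof}

\noindent\emph{Proof of Theorem \ref{subspace}:}

\medskip\noindent\textit{Completeness.} If $Q=Q_{\rho\circ\pi}$, then every point of $(Y\cap Z_\pi)^g\times Z_\pi^T$ passes both tests. This linear subspace has dimension $W$.

\medskip\noindent\textit{Soundness.} Let $z$ be uniform in an affine subspace $V$ of dimension $W$, and suppose that $\Pr[z\in J]>\delta$. We show that $(\rho,Q)$ is realizable.

Consider the direction vectors of $V$ whose first $r-1$ components vanish. Let $U_r$ be the space of their $r$th components, and let $d_r=\dim U_r$. Gaussian elimination gives $\sum_r d_r=W$ and a parametrization
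\begin{equation}\label{tri}
z_r=x_r+\varphi_r(x_1,\dots,x_{r-1}),
\end{equation}
where the $x_r\in U_r$ are independent and uniform, and the maps $\varphi_r$ are affine. Fix a basis of each $U_r$, and regard the coordinates of $x_r$ in this basis as variables of \emph{weight} $r$. The weight of a monomial is the sum of the weights of its variables, counted with multiplicity.

\medskip\noindent\emph{Step 1: the family $(U_r)$ is null after a few deletions.}
Call a set $R$ of one, two or three indices \emph{bad} if the multilinear form $\theta(\prod_{r\in R}x_r)$ is not identically zero. Order monomials by weight, breaking ties lexicographically. For bad $R$, equation \eqref{tri} shows that the part of largest weight of the polynomial $\theta(\prod_{r\in R}z_r)$ is $\theta(\prod_{r\in R}x_r)$. So its leading monomial is a product of one variable from each $x_r$ with $r\in R$.

We use the footprint bound \cite{GH}. The number of common zeros in $\F_q^W$ of a family of polynomials is at most the number of monomials that have all exponents below $q$ and are divisible by none of the leading monomials. (By division, these monomials span all functions on the zero set.) If there were $b$ disjoint bad sets, their leading monomials would involve disjoint sets of at most three variables. This would give $\Pr[z\in J]\le(3/q)^b\le\delta$. Therefore the union $B$ of a maximal family of disjoint bad sets has $|B|\le3b$. By maximality, the family $(U_r)_{r\notin B}$ is null.

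\medskip\noindent\emph{Step 2: a bound valid for every index.}
We claim that for every index $r$ and every set $I'$ of $b$ other indices, some $s\in I'$ satisfies
\begin{equation}\label{rank}
d_r\le 2b+\dim(U_r\cap U_s^\perp).
\end{equation}
Suppose not. Then the form $\theta(x_rx_s)$ on $U_r\times U_s$ has rank greater than $2b$ for every $s\in I'$. Let $\omega$ be a primitive complex $q$th root of unity. For $\lambda\in\F_q^{I'}$, put $P_\lambda=\theta(z_r\sum_{s\in I'}\lambda_sz_s)$. Then
$$
\Pr[z\in J]\le\Pr[\theta(z_rz_s)=0\text{ for all }s\in I']
=q^{-b}\sum_\lambda\E\,\omega^{P_\lambda}.
$$
For $\lambda\ne0$, let $s$ be the largest index with $\lambda_s\ne0$. The part of $P_\lambda$ of weight $r+s$ is $\lambda_s\theta(x_rx_s)$. Hence the symmetric matrix of the quadratic part of $P_\lambda$ has a submatrix of rank greater than $2b$. A quadratic Gauss sum satisfies $|\E\,\omega^P|\le q^{-\mathrm{rank}/2}$, so $|\E\,\omega^{P_\lambda}|\le q^{-b}$. We obtain $\Pr[z\in J]\le2q^{-b}\le\delta$, a contradiction.

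\medskip\noindent\emph{Step 3: extracting a permutation.}
Among the core indices outside $B$, \emph{select} $b+2$ with the largest values of $d_r$. Write the smallest selected value as $n-\Delta$. Any two selected spaces are orthogonal, so $\Delta\ge0$. Let $r_1,r_2$ be two selected indices, and let $I$ consist of the other $b$. Lemma~\ref{rigid} gives a matching space
$$
D\subseteq(U_{r_1}+\langle\one\rangle)(U_{r_2}+\langle\one\rangle),
\qquad\dim D\ge n-9\Delta.
$$
By nullity, $U_r\perp D$ for all $r\notin B\cup\{r_1,r_2\}$.

Call an index \emph{exceptional} if it is selected or lies in $B$. There are at most $6b$ such indices. We bound the dimensions as follows.
\begin{itemize}
\item A core index that is not exceptional has $d_r\le n-\Delta$.
\item Every core index has $d_r\le n+\Delta+2b$. This is \eqref{rank} with $I'$ a set of $b$ selected indices other than $r$.
\item Every probe has $d_r\le h+10\Delta+2b$. Indeed, for $s\in I$, the space $U_s^\perp$ has dimension at most $n+\Delta$ and contains $D$. Thus $\dim(Y\cap U_s^\perp)\le\dim(Y\cap D)+10\Delta\le h+10\Delta$. Now apply \eqref{rank} with $I'=I$, using $U_r\subseteq Y$.
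\end{itemize}
Adding these bounds gives
$$
gh+Tn\le g(h+10\Delta+2b)+T(n-\Delta)+6b(2\Delta+2b),
$$
that is, $(T-10g-12b)\Delta\le2bg+12b^2$. The coefficient on the left is at least $48b^3$, and the right side is at most $44b^3$. Since $\Delta$ is a nonnegative integer, $\Delta=0$. Consequently $D=Z_\pi$ for some permutation $\pi$, and $U_s=Z_\pi$ for all $s\in I$.

\medskip\noindent\emph{Step 4: the permutation realizes $Q$.}
Every probe outside $B$ now has $U_r\subseteq Y\cap Z_\pi$. Call such a probe \emph{full} if equality holds. Compare $d_r$ with $h$ for probes, and with $n$ for core indices. The differences sum to zero. Only exceptional indices have a positive difference, and these contribute at most $12b^2$ in total. So at least $g-3b-12b^2\ge b$ probes are full.

Suppose that $Q\ne Q_{\rho\circ\pi}$. We split the event $z\in J$ into two parts.

First, condition on values of $x_1,\dots,x_g$ for which some probe has $z_r\notin Z_\pi$. Since $Z_\pi=Z_\pi^\perp$, for each $s\in I$ the value $\theta(z_rz_s)$ is uniform in $\F_q$ given $x_1,\dots,x_{s-1}$. So test (i) is passed with probability at most $q^{-b}$.

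Second, consider the event that $z\in J$ and $z_r\in Z_\pi$ for all probes. Let $\xi_r\in\F_q^h$ be the vector for which the first half of $z_r$ is $\xi_r\circ\rho$. On this event, test (ii) says that $(Q-Q_{\rho\circ\pi})(\hat\xi_r)=0$ for every probe. For a full probe, $\hat\xi_r$ is uniform in $\{0,\dots,q-1\}^h$ given $x_1,\dots,x_{r-1}$. By the Schwartz--Zippel lemma over $\mathbb{Q}$, the event has probability at most $(2/q)^b$.

Altogether $\Pr[z\in J]\le q^{-b}+(2/q)^b\le\delta$, a contradiction. So the pair is realizable.

\medskip
Realizable pairs thus give YES instances, and all other pairs give NO instances. Running a $2^{o(m\log m)}$ time algorithm on every pair would decide the homomorphism problem in time $2^{o(n\log n)}$, contrary to Theorem~\ref{hom}. \hfill$\blacksquare$

\section{Reduction from the Subspace Problem}\label{sec:cover}
For $K\subseteq\F_q^m$, the \emph{additive energy} $\mathcal{E}(K)$ is the number of quadruples in $K^4$ with $z_1-z_2=z_3-z_4$. The Balog--Szemer\'edi--Gowers theorem and Ruzsa's analogue of Freiman's theorem for groups of bounded exponent together give the following.

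\begin{thm}[{see \cite[Chapters 2 and 5]{TV}}]\label{bsg}
For every prime $q$ and $\eta>0$ there is $\kappa>0$, independent of $m$, with the following property. Every nonempty $K\subseteq\F_q^m$ with $\mathcal{E}(K)\ge\eta|K|^3$ has at least $\kappa|K|$ points in some affine subspace of cardinality at most $|K|/\kappa$.
\end{thm}

We may assume $\epsilon<1/e$. Put $L=\ln(1/\epsilon)$. Choose a prime $q\ge7$ with $q/(q-1)\le1+\epsilon$, and an odd $t\ge3$ with $L^{t+1}/(t+1)!\le\epsilon/2$. Below we choose $\gamma>0$ small in terms of $q,t,L$, and then $\delta$ small in terms of $\gamma,q,L$.

Let $(J,W)$ be an instance of Theorem~\ref{subspace}. Form $P$ by taking one nonzero vector of $J$ from each one-dimensional subspace that contains such a vector. The set system is $\{S_z:z\in P\}$, as defined in Section~\ref{sec:system}. By Lemma~\ref{system}(a), it is pairwise independent of density $1/\ell$. It is constructed in time $2^{O(m)}$, and $MN=2^{\Theta(m)}$. So a running time of $(MN)^{o(\log\log MN)}$ is $2^{o(m\log m)}$. If $|P|<\ell$, we can answer NO at once. Since $W\ge m/3$, we may also assume that $\ell$ exceeds any given constant.

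\medskip\noindent\emph{Proof of Theorem \ref{gap}:}

\medskip\noindent\textit{Completeness.} If $J$ contains a linear subspace $V$ of dimension $W$, then the sets indexed by $P\cap V$ cover $\Omega$ by Lemma~\ref{system}(b). Their number is $(q^W-1)/(q-1)\le(1+\epsilon)\ell$.

\medskip\noindent\textit{Soundness.} Let $(J,W)$ be a NO instance, and let $K\subseteq P$ have $j=\lambda\ell$ elements. For $\lambda>L$ the required bound is trivial, so assume $\lambda\le L$.

We first show that
\begin{equation}\label{energy}
\mathcal{E}(K)<\gamma^2\ell^3.
\end{equation}
Otherwise $|K|\ge\gamma^{2/3}\ell$, and Theorem~\ref{bsg} applies with $\eta=\gamma^2/L^3$. It gives an affine subspace $V$ with $|K\cap V|\ge\kappa|K|\ge\kappa^2|V|$. If $\dim V\ge W$, then $K$ has density at least $\kappa^2$ in some $W$-dimensional affine subspace of $V$. If $\dim V<W$, then $K$ has density at least $\kappa\gamma^{2/3}/q$ in any $W$-dimensional affine subspace containing $V$. Taking $\delta$ below both numbers proves \eqref{energy}.

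Next, for all nonzero $a_1,a_2\in\F_q$ and all $v\in\F_q^m$, we claim that
\begin{equation}\label{three}
\big|\{(z_1,z_2)\in K^2:a_1z_1+a_2z_2+v\in K\}\big|
\le\sqrt{|K|\,\mathcal{E}(K)}\le\gamma\sqrt L\,\ell^2.
\end{equation}
Let $f(x)$ count the pairs $(z,z')\in K^2$ with $z-a_1z'=x$, and let $d(x)$ count those with $z-z'=x$. By Cauchy--Schwarz,
$$
\sum_xf(x)^2=\sum_xd(x)d(a_1x)\le\sum_xd(x)^2=\mathcal{E}(K).
$$
The left side of \eqref{three} equals $\sum_{z_2\in K}f(a_2z_2+v)$. A second application of Cauchy--Schwarz proves the claim.

From here on, implied constants depend only on $q,t,L$. We count the $i$-element subsets of $K$ of rank $r$, where $r<i\le t$. List such a subset with a basis first. There are at most $q^{t^2}$ choices for the coefficients that express the other elements in this basis. The element in position $r+1$ has at least two nonzero coefficients, because the vectors of $P$ are nonzero and pairwise non-proportional. Fix two basis positions with nonzero coefficients. The other $r-2$ basis vectors can be chosen in at most $(L\ell)^{r-2}$ ways, and then \eqref{three} bounds the choices for these two. So there are $O(\gamma\ell^r)$ such subsets.

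By Lemma~\ref{system}(a), for $1\le i\le t$ we get
$$
\sigma_i:=\frac1M\sum_{R\subseteq K,\ |R|=i}\Big|\bigcap_{z\in R}S_z\Big|
=\sum_{R\subseteq K,\ |R|=i}\ell^{-\mathrm{rank}\,R}
=\binom ji\ell^{-i}+O(\gamma)
=\frac{\lambda^i}{i!}+O\Big(\gamma+\frac1\ell\Big).
$$
Since $t$ is odd, Bonferroni's inequality gives
$$
\frac1M\Big|\bigcup_{z\in K}S_z\Big|\le\sum_{i=1}^t(-1)^{i-1}\sigma_i
\le1-e^{-\lambda}+\frac{L^{t+1}}{(t+1)!}+O\Big(\gamma+\frac1\ell\Big).
$$
This is at most $1-e^{-\lambda}+\epsilon$ when $\gamma$ is small and $\ell$ is large. \hfill$\blacksquare$

\medskip
In the next two proofs, we apply Theorem~\ref{gap} with a small constant $\epsilon'$ in place of $\epsilon$. In the YES case, assign each point to one set of the cover that contains it, and keep the $k$ sets that receive the most points. For every $k\le\ell$, this shows that
\begin{equation}\label{partial}
\text{some $k$ sets cover at least }\frac{k}{(1+\epsilon')\ell}\,M\text{ points.}
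\end{equation}

\noindent\emph{Proof of Theorem \ref{main}(b):}
As $\alpha$ is continuous, we may decrease $c$ slightly and assume that it is rational. Set $k=\lfloor c\ell\rfloor$, so that $\mu=1/\ell\le c/k$. In the YES case, the optimum is at least $(c-1/\ell)M/(1+\epsilon')$ by \eqref{partial}. In the NO case, it is at most $(1-e^{-c}+\epsilon')M$. The ratio of the second bound to the first is below $\alpha(c)+\epsilon$ for small $\epsilon'$ and large $\ell$. \hfill$\blacksquare$

\medskip\noindent\emph{Proof of Corollary \ref{cor}:}
For (a), take $\epsilon'<\min\{\epsilon,e^{-2C}\}$. A YES instance has a minimum cover of size $k\le(1+\epsilon')\ell$, so $\mu\le(1+\epsilon)/k$. On it, a $C$-approximation algorithm finds a cover by at most $2C\ell$ sets. A NO instance has no such cover. Running the algorithm up to its time bound and checking its output distinguishes the two cases.

For (b), set $k=\ell$, and append the identity matrix to the normalized indicator vectors. The new inner products are at most $\sqrt{\ell/M}\le1/\ell$, so the coherence is $1/k$. In the YES case, let $X$ be the sum of the indicator vectors of the $\ell$ sets from \eqref{partial}. View $X$ as a random variable on $\Omega$. Then $\E X=1$, and pairwise independence gives $\E(X-1)^2\le1$. As $X$ is a nonnegative integer, $\E|X-1|=2\Pr[X=0]\le2\epsilon'$. H\"older's inequality yields
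$$
\|y-X\|_p^p\le(2\epsilon')^{2-p}M.
$$
In the NO case, if $\|x\|_0\le Ck$, then $\Phi x$ vanishes on at least $(e^{-C}-\epsilon')M-C\ell$ coordinates. Hence
$$
\|y-\Phi x\|_p^p\ge(e^{-C}-\epsilon'-C/\ell^2)M.
$$
For small $\epsilon'$ and large $\ell$, the second bound exceeds $(2C)^p$ times the first. \hfill$\blacksquare$

\section{A Matching Algorithm}
We use a linear program of Sherali--Adams type \cite{SA} whose objective is Kounias's upper bound on the probability of a union \cite{Kounias}. This choice is natural because that bound, truncated at $1$, is tight for pairwise independent events \cite{RN}. We reduce correlations by conditioning, as in \cite{BRS,RT}, and finish with pipage rounding \cite{AS}.

Delete the points that lie in no set, and let $\Gamma(u)=\{i:u\in S_i\}$. Put $\eta=\epsilon/4$ and $t=\lceil\eta^{-3}\rceil$. The program has a variable $y_A$ for each $A\subseteq[N]$ with $|A|\le t+2$. For an integer $\tau$, its constraints are $y_\emptyset=1$ and
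\begin{gather}
0\le y_{A\cup\{j\}}\le y_A\ \text{ for all }j,\qquad
\sum_{j=1}^Ny_{A\cup\{j\}}=k\,y_A\qquad(|A|\le t+1),\label{lp1}\\
\sum_{u\in\Omega}\ \min_{i\in\Gamma(u)}
\Big(\sum_{j\in\Gamma(u)}y_{A\cup\{j\}}-\sum_{j\in\Gamma(u)\setminus\{i\}}y_{A\cup\{i,j\}}\Big)
\ge\tau\,y_A\qquad(|A|\le t).\label{lp2}
\end{gather}
With one extra variable for each minimum, this is a linear program of polynomial size.

Let $K^*$ index an optimal choice of $k$ sets, covering $\mathrm{OPT}$ points. Set $y_A=1$ for $A\subseteq K^*$, and $y_A=0$ otherwise. Then \eqref{lp1} holds. For $A\not\subseteq K^*$, both sides of \eqref{lp2} vanish. For $A\subseteq K^*$, the bracket equals $1$ if $i\in K^*$, and $|\Gamma(u)\cap K^*|$ otherwise. So the program is feasible for $\tau=\mathrm{OPT}$. The algorithm solves it for the largest feasible integer $\tau\le M$, and thus $\tau\ge\mathrm{OPT}$.

For $|A|\le t+1$ with $y_A>0$, define $x^A_i=y_{A\cup\{i\}}/y_A$. By \eqref{lp1}, the vector $x^A$ lies in $[0,1]^N$ and its entries sum to $k$. Start with $A=\emptyset$. As long as some $j$ with $x^A_j>0$ satisfies
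$$
\|x^{A\cup\{j\}}\|_2^2>\|x^A\|_2^2+k/t,
$$
add $j$ to $A$. The squared norms lie in $[0,k]$, so this stops with $|A|<t$. Let $x=x^A$ be the final vector, and put
$$
F(x)=\sum_{u\in\Omega}\Big(1-\prod_{i\in\Gamma(u)}(1-x_i)\Big).
$$
The function $F$ is convex along any segment that shifts mass between two coordinates. So we can repeatedly take two fractional coordinates and shift mass until one is integral, without decreasing $F$. The algorithm outputs the resulting $k$ sets, which cover at least $F(x)$ points.

The ratio $\alpha(c)$ comes from the following inequality.

\begin{lem}\label{ineq}
Let $0<c\le1$ and $\beta=-\alpha'(c)>0$. For all $a\in[0,1]$ and $s\ge0$,
$$
a+(1-a)(1-e^{-s})\ \ge\ \alpha(c)\big(a+(1-a)s\big)+\beta(a+s)(c-s).
$$
\end{lem}

\begin{proof}
The function $\alpha(s)=\int_0^1e^{-sr}\,dr$ is convex and strictly decreasing, with $\alpha(0)=1$. Hence $\alpha(s)\ge\alpha(c)+\beta(c-s)$ for all $s\ge0$. Both sides of the claim are affine in $a$, so it suffices to check $a=0$ and $a=1$. For $a=0$, multiply this tangent inequality by $s$. For $a=1$, note that $(1+s)(c-s)\le c$ because $c\le1$, and use the tangent inequality at $0$.
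\end{proof}

\noindent\emph{Proof of Theorem \ref{main}(a):}
Let $w_i=|S_i|$ and $\Lambda=\sum_iw_ix_i$. For each point $u$, choose $i(u)\in\Gamma(u)$ maximizing $x_i$, and put
$$
a_u=x_{i(u)},\qquad s_u=\sum_{j\in\Gamma(u)\setminus\{i(u)\}}x_j,\qquad
\kappa_u=a_u+(1-a_u)s_u.
$$
Then $\sum_u(a_u+s_u)=\Lambda$. We compare both $F(x)$ and $\tau$ with $\sum_u\kappa_u$.

Summing over ordered pairs, the coherence bound and Cauchy--Schwarz give
\begin{equation}\label{pairs}
\sum_{i\ne j}x_ix_j|S_i\cap S_j|\le\frac ck\Big(\sum_ix_i\sqrt{w_i}\Big)^2\le c\Lambda.
\end{equation}
The point $u$ contributes $\sum_{i\in\Gamma(u)}x_i(a_u+s_u-x_i)\ge(a_u+s_u)s_u$ to the left side. Therefore $\sum_u(a_u+s_u)(c-s_u)\ge0$. The contribution of $u$ to $F(x)$ is at least $a_u+(1-a_u)(1-e^{-s_u})$. Summing Lemma~\ref{ineq} over $u$, we obtain
\begin{equation}\label{lower}
F(x)\ge\alpha(c)\sum_u\kappa_u.
\end{equation}
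Bonferroni's inequality and \eqref{pairs} also give $F(x)\ge\Lambda-c\Lambda/2\ge\Lambda/2$.

To bound $\tau$, put $x_{ij}=y_{A\cup\{i,j\}}/y_A$. Let $\zeta_{ij}=|x_i^{A\cup\{j\}}-x_i|$ if $x_j>0$, and $\zeta_{ij}=0$ otherwise. Then $x_{ij}\ge x_ix_j-x_j\zeta_{ij}$. By \eqref{lp1}, the vector $x$ is the average of the vectors $x^{A\cup\{j\}}$ with weights $x_j/k$. The stopping rule therefore implies
$$
\sum_{i,j}x_j\zeta_{ij}^2
=\sum_{j:\,x_j>0}x_j\big(\|x^{A\cup\{j\}}\|_2^2-\|x\|_2^2\big)\le\frac{k^2}{t}.
$$
Divide \eqref{lp2} by $y_A$, and bound each minimum by its value at $i(u)$. This gives
$$
\tau\le\sum_u\Big(a_u+s_u-\sum_{j\in\Gamma(u)\setminus\{i(u)\}}x_{i(u)j}\Big).
$$
If $a_u\le\eta$, the term of $u$ is at most $a_u+s_u\le\kappa_u+\eta s_u$. These errors add up to at most $\eta\Lambda$. If $a_u>\eta$, the term is at most $\kappa_u+\sum_{j\in\Gamma(u)\setminus\{i(u)\}}x_j\zeta_{i(u)j}$. By the coherence bound and Cauchy--Schwarz, these errors add up to at most
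\begin{align*}
\sum_{i:\,x_i>\eta}\ \sum_{j\ne i}|S_i\cap S_j|\,x_j\zeta_{ij}
&\le\frac1k\Big(\sum_{i:\,x_i>\eta}w_i\sum_jw_jx_j\Big)^{1/2}
\Big(\sum_{i,j}x_j\zeta_{ij}^2\Big)^{1/2}\\
&\le\frac1k\cdot\frac{\Lambda}{\sqrt\eta}\cdot\frac{k}{\sqrt t}\ \le\ \eta\Lambda.
\end{align*}
Combining this with \eqref{lower} and $\Lambda\le2F(x)$, we find
$$
\mathrm{OPT}\le\tau\le\sum_u\kappa_u+2\eta\Lambda\le\Big(\frac1{\alpha(c)}+\epsilon\Big)F(x).
$$
Since $\alpha(c)\le1$, it follows that $F(x)\ge(\alpha(c)-\epsilon)\,\mathrm{OPT}$. \hfill$\blacksquare$

\section{Final Remarks}
The optimality of the greedy algorithm for general covering problems motivated the suggestion in \cite{Civril} that greedy pursuit is optimal for sparse approximation. Under small coherence, the greedy algorithm is not optimal even for covering. Let $c\le1/2$, and take sets $D_1,\dots,D_k,O_1,\dots,O_k$. Create a separate common point for each pair $D_i,D_j$ with $i\ne j$, and for each pair $D_i,O_j$. Pad all sets with private points to size $w=\lceil k/c\rceil$. The coherence is $1/w\le c/k$, and the sets $O_j$ cover $kw$ points. After $i$ of the sets $D_j$ are chosen, every remaining set adds $w-i$ points. With ties broken in favor of the $D_j$, the greedy algorithm covers $kw-\binom k2$ points. Its ratio tends to $1-c/2$, which is less than $\alpha(c)$.

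Three questions remain.
\begin{itemize}
\item Does Theorem~\ref{main}(b) follow from \textsf{P} $\ne$ \textsf{NP} alone? Our reduction takes exponential time, so it needs ETH.
\item What is the true complexity of the gap problem in Theorem~\ref{gap}? Our lower bound is only slightly superpolynomial. The subspace problem is solvable in time $2^{O(m^2)}$ by enumeration, so a bound beyond quasi-polynomial time needs a different source of hardness.
\item Does the full $\ln M$ threshold for Set Cover \cite{Feige} hold for equal-sized sets under coherence $(1+\epsilon)/k$? Corollary~\ref{cor}(a) excludes only constant factors.
\end{itemize}

\end{document}
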